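\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\hb}{\hat\beta}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{\bf Regularized Fingerprinting with Finite-Sample Valid Confidence Sets in Detection and Attribution of Climate Change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statements about the causes of climate change rest on confidence intervals for the scaling factors of an errors-in-variables regression, whose error covariance is estimated from a limited number of control runs. Li and Li (2025) proved asymptotic normality of the total least squares estimator with a linear shrinkage weight. Their theorem requires strong signals, a bounded covariance spectrum, and a dimension proportional to the number of runs. In the same Gaussian model, we replace this limit by an exact law. A closed-form statistic that vanishes at their estimator has Hotelling's distribution for every dimension, covariance matrix and signal strength, without splitting the control runs. We prove that the estimator is asymptotically normal, and that its Wald statistic approaches this pivot at an explicit rate, under conditions that restrict neither the aspect ratio nor the condition number. We then construct marginal intervals and joint regions, with data-driven weights, whose coverage is guaranteed in finite samples. Asymptotically, and up to a factor arbitrarily close to one, they are no larger than the Wald sets of the best linear shrinkage weight on a grid. Under the earlier assumptions, the same holds against continuous nonlinear shrinkage.
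\end{abstract}

\section{Introduction}\label{sec:intro}

Detection and attribution studies ask how much of an observed change in climate is due to each external forcing. The usual tool is optimal fingerprinting \citep{AT99,AS03}, which regresses the observations on simulated responses to the forcings. The regression coefficients are called scaling factors, and conclusions are read from the position of their confidence intervals relative to zero and one. A conclusion is therefore only as reliable as the coverage of the interval behind it.

Two features make coverage hard to control. The simulated responses are noisy, which leads to total least squares (TLS). In addition, the $N\times N$ error covariance $\Sigma$ has to be learned from $m$ control runs, often with $m<N$, so the sample covariance $S$ is regularized before it is inverted \citep{RAP09}. The resulting intervals can undercover badly \citep{DTYT19,LCYZ21}.

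Recent work treats this problem asymptotically. Building on \citet{LCYZ23}, Theorem~1 of \citet{LL25} gives a normal limit for TLS with weight $(S+\lambda I)^{-1}$ and fixed $\lambda$, and the same paper supplies a consistent variance estimator. \citet{LL26a} extend the theory to polynomial and analytic shrinkage, and \citet{LL26b} to weights built for a spiked covariance. Both extensions also allow unknown variance inflation factors. All three papers by Li and Li assume that $N/m$ has a positive finite limit, that the eigenvalues of $\Sigma$ stay away from zero and infinity, and that the squared signal size is of order $N$. The intervals based on these limits have no coverage guarantee at a given $N$ and $m$. Holding out part of the control runs, as in \citet{AT99}, simplifies the distribution theory, but leaves fewer runs for both the weight and the variance.

This leads to the question studied here: \emph{Can regularized fingerprinting have guaranteed coverage for every dimension, covariance and signal strength, with a weight chosen from the data, and still give intervals as short as those of the asymptotic theory?}

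We answer it positively in two steps. First, we find an exact Hotelling pivot for the estimator of \citet{LL25} (Theorem~\ref{thm:exact}). We show that the Wald statistic approximates this pivot, and obtain their normal limit and a consistent variance estimator under much weaker conditions (Theorem~\ref{thm:normal}). Second, we construct confidence sets for any linear function of the scaling factors that are valid in finite samples and combine several weights adaptively (Theorem~\ref{thm:sets}). Their size is asymptotically no greater than that given by oracle linear or nonlinear shrinkage, up to an arbitrarily small inflation (Proposition~\ref{prop:nonlinear}). Most of the work lies in the size bound, which must hold uniformly over all candidate values of the scaling factors.

Several ingredients are classical. Making the regressor independent of the residual under the null hypothesis goes back to \citet{Cr56} and underlies the tests of \citet{Kl02} and \citet{Mo03}. That Hotelling's law survives weights computed from a pooled sum of products is due to \citet{La96} and \citet{LGK98}. Theorem~\ref{thm:exact} joins these two ideas and observes that, for linear shrinkage, pooling leaves the TLS estimating equation unchanged. Our screening step follows \citet{AR49}, \citet{BB94} and \citet{CZ11}, and we average estimators as in \citet{LR16}. The weak-signal scaling that we allow is familiar from regression with many instruments \citep{CS05,HHN08}. Dimension-free risk approximations for ridge regression were obtained by \citet{CM24} and \citet{MS24} through deterministic equivalents. Our variance result is instead deduced from the exact pivot.

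Section~\ref{sec:method} presents the method and the main theorems. Section~\ref{sec:examples} checks their assumptions for several covariance structures and makes the comparison with nonlinear shrinkage. Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Materials.

\section{Methodology}\label{sec:method}

We use the model of \citet{LL25}. The observations $Y$, the ensemble means $\tilde X=(\tilde X_1,\dots,\tilde X_p)$ and the control runs $Z=(Z_1,\dots,Z_m)$ satisfy
\begin{equation}\label{eq:model}
Y=X\beta+\epsilon,\qquad \tilde X=X+\eta,\qquad
\epsilon\sim\calN(0,\Sigma),\quad \eta_i\sim\calN(0,\Sigma/n_i),\quad Z_l\sim\calN(0,\Sigma).
\end{equation}
Here $\epsilon$, the columns $\eta_i$ of $\eta$ and the $Z_l$ are independent vectors in $\mathbb R^N$. The fingerprints $X\in\mathbb R^{N\times p}$, the scaling factors $\beta\in\mathbb R^p$ and the positive definite matrix $\Sigma$ are unknown. Put $D=\diag(1/n_1,\dots,1/n_p)$ and $S=ZZ^T/m$. Throughout, $N>p$ and $m\ge p$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order.

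For a candidate value $b$ of $\beta$, define
\[
s_b=(1+b^TDb)^{1/2},\qquad e_b=\frac{Y-\tilde Xb}{s_b},\qquad
U_b=\tilde X+\frac{e_bb^TD}{s_b},\qquad D_b=(D^{-1}+bb^T)^{-1}.
\]
Thus $e_b$ is the standardized residual and $U_b$ holds the fitted fingerprints. For a positive definite weight $W$, let
\[
q_b=e_b^TWe_b,\qquad g_b=U_b^TWe_b .
\]
The TLS estimator $\hb$ minimizes $q_b$. The gradient of $q_b$ is $-2g_b/s_b$, so $g_{\hb}=0$. A \emph{linear shrinkage weight} is $W=(S+\Lambda)^{-1}$ with a nonrandom positive definite target $\Lambda$. The choice $\Lambda=\lambda I$ gives the estimator of \citet{LL25}.

\subsection{An Exact Pivot for Linear Shrinkage}

We treat the residual as one more control run, and set
\[
E_b=(e_b,Z),\qquad S_b=E_bE_b^T/m=S+e_be_b^T/m,\qquad W_b^+=(S_b+\Lambda)^{-1}.
\]
For an $N\times r$ matrix $H$, let
\[
T_b(H)=\sup_{w\in\mathbb R^r}\frac{(w^TH^Te_b)^2}{w^TH^TSHw},
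\]
where $0/0=0$ and $x/0=\infty$ for $x>0$. This equals $e_b^TH(H^TSH)^{-1}H^Te_b$ when the inverse exists. For $r\le m$, Hotelling's distribution $T^2_{r,m}$ is the law of $mr(m-r+1)^{-1}F_{r,m-r+1}$. Its upper $\alpha$ quantile is denoted by $h_r(\alpha)$.

\begin{theorem}\label{thm:exact}
The following hold in model \eqref{eq:model} for all $N$, $m$, $\Sigma$, $X$, $\beta$ and $D$.

(a) If the $N\times r$ matrix $H$, with $r\le m$, is a measurable function of $(U_\beta,S_\beta)$, then $\mP\{T_\beta(H)>h_r(\alpha)\}\le\alpha$. If also $H^TS_\beta H$ is almost surely nonsingular, then $T_\beta(H)\sim T^2_{r,m}$.

(b) For a linear shrinkage weight, the statistic $T(b)=T_b(W_b^+U_b)$ satisfies
\[
T(\hb)=0\qquad\text{and}\qquad T(\beta)\sim T^2_{p,m}.
\]
With $\bar U_b=U_b-e_bg_b^T/(m+q_b)$, and whenever the inverse exists,
\begin{equation}\label{eq:closed}
T(b)=g_b^T\big\{(1+q_b/m)^2\,\bar U_b^TWSW\bar U_b\big\}^{-1}g_b .
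\end{equation}
\end{theorem}

All $m$ runs enter the weight, and all $m$ degrees of freedom remain for the variance. Part (a) also permits any tuning or nonlinear shrinkage, provided that it is computed from $(U_b,S_b)$.

\subsection{Dimension-Free Normal Approximation}

For a weight $W$, let $\tau=\tr(W\Sigma)$, $K=\tr\{(W\Sigma)^2\}$ and $\omega=\|\Sigma^{1/2}W\Sigma^{1/2}\|$, and define
\[
A=X^TWX,\qquad \Gamma=X^TW\Sigma WX+KD_\beta,\qquad V=V(W)=s_\beta^2A^{-1}\Gamma A^{-1}.
\]
The covariance $\Xi(\lambda)$ of \citet{LL25} is the limit of $NV$ under their assumptions. We estimate $V$ by
\[
\hat V=\hat H^TS\hat H,\qquad\text{where}\quad
\hat H=s_{\hb}(1+q_{\hb}/m)WU_{\hb}\hat A^{-1},\quad
\hat A=\tilde X^TW\tilde X-q_{\hb}D .
\]

Limits are taken along an arbitrary sequence of models, in which $N$, $m$, $\Sigma$, $X$, $\beta$, $D$ and $\Lambda$ may all vary. Let $\delta\to0$ be a nonrandom positive sequence.

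\begin{assumption}\label{as:1}
The number $p$ is fixed, $X$ has rank $p$, and $\beta^TD\beta=O(1)$.
\end{assumption}
\begin{assumption}\label{as:2}
$\tr(DV)=O_P(\delta^2)$ and $\omega^2\tr(D\Gamma^{-1})=O_P(\delta^2)$.
\end{assumption}
\begin{assumption}\label{as:3}
$1/m+\mE\{\omega/(m+\tau)\}=O(\delta^2)$.
\end{assumption}

Assumption~\ref{as:2} says that the standard errors are small and that no single direction of the weighted noise dominates the score. Assumption~\ref{as:3} says that no single direction dominates the factor $1+q_\beta/m$ in \eqref{eq:closed}. Proposition~\ref{prop:suff} gives sufficient conditions in terms of $\Sigma$ and $X$.

\begin{theorem}\label{thm:normal}
(a) Let $W$ be any positive definite weight independent of $(Y,\tilde X)$. Under Assumptions \ref{as:1}--\ref{as:2}, there is $\zeta\sim\calN(0,I_p)$, independent of $W$, such that
\[
V^{-1/2}(\hb-\beta)=\zeta+O_P(\delta).
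\]
(b) For a linear shrinkage weight, under Assumptions \ref{as:1}--\ref{as:3}, $V^{-1/2}\hat VV^{-1/2}\to I_p$ in probability, and
\[
(\hb-\beta)^T\hat V^{-1}(\hb-\beta)=T(\beta)+O_P(\delta).
\]
\end{theorem}

Section~\ref{sec:examples} shows that the assumptions of \citet{LL25} imply ours with $\delta=N^{-1/2}$. Part (a) therefore contains their Theorem~1.

\subsection{Adaptive Weights and Confidence Sets}

The set $\{b:T(b)\le h_p(\alpha)\}$ has coverage exactly $1-\alpha$, but it has three defects. It contains every stationary point of $q_b$, including those far from $\beta$. Its projections are wider than marginal intervals need to be. Finally, it uses only one weight. We remove these defects in turn.

To discard remote stationary points, we compare the residual with the control runs. Let
\[
R_b=(I_{m+1}+E_b^T\Lambda^{-1}E_b/m)^{-1},\qquad \rho_b=\tr(R_b)/(m+1),
\]
\[
L_b=(m+1)\{\rho_b-(R_b)_{11}\},\qquad F_b=\|R_b-\rho_bI_{m+1}\|_F .
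\]
A large ratio $L_b/F_b$ indicates an unusually large residual.

To isolate individual scaling factors, we use
\[
A_b^+=U_b^TW_b^+U_b-m(\rho_b^{-1}-1)D_b,\qquad H_b=s_b\rho_b^{-1}W_b^+U_b(A_b^+)^{-1}.
\]
Near $\beta$, the vector $H_b^Te_b$ will be close to $\hb-b$. In this construction, the inverse of a singular matrix is read as zero.

To combine weights, take targets $\Lambda_1,\dots,\Lambda_J$, such as $\lambda_jI$ on a grid. An index $j$ marks quantities computed from $\Lambda_j$, and $\hb^{(j)}$ is the corresponding TLS estimator. Fix $\kappa>0$; when $J=1$, we also allow $\kappa=0$. For a $Jp\times Jp$ matrix $M$, let $[M]_\kappa$ be $M$ with its diagonal $p\times p$ blocks multiplied by $1+\kappa$. With $\one=(I_p,\dots,I_p)^T$, put
\[
\mathcal V(M)=(\one^TM^{-1}\one)^{-1},\qquad \mathcal P(M)=\mathcal V(M)\one^TM^{-1}.
\]
Let $\bH_b=(H_{b,1},\dots,H_{b,J})$ and $\hat\bH=(\hat H_1,\dots,\hat H_J)$, and define
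\[
M_b=[\bH_b^TS_b\bH_b]_\kappa,\qquad \hat M=[\hat\bH^TS\hat\bH]_\kappa,\qquad
\hb_*=\mathcal P(\hat M)\,(\hb^{(j)})_{j\le J},\qquad \hat V_*=\mathcal V(\hat M),
\]
where the estimators are stacked in one column.

Let $C$ be a nonrandom $r\times p$ matrix of rank $r$. A coordinate row vector gives a marginal confidence set, and $C=I_p$ gives a joint region. For $0<\alpha<1$ and $0<\gamma\le\alpha/2$, define
\begin{align*}
\mathcal S&=\big\{b:\ L_{b,j}\le2\sqrt{J/\gamma}\,F_{b,j}\ \text{ and }\ T_j(b)\le h_p\big(\gamma/(2J)\big)\ \text{ for all } j\big\},\\
\mathcal R&=\big\{Cb:\ b\in\mathcal S,\ \ T_b\big(\bH_b\mathcal P(M_b)^TC^T\big)\le h_r(\alpha-\gamma)\big\}.
\end{align*}

\begin{theorem}\label{thm:sets}
(a) In model \eqref{eq:model}, for all $N$, $m$, $\Sigma$, $X$, $\beta$ and $D$,
\[
\mP(C\beta\in\mathcal R)\ge1-\alpha .
\]
(b) Let $J$, $\kappa$ and $\alpha$ be fixed. Suppose that each of the $J$ weights satisfies Assumptions \ref{as:1}--\ref{as:3}, and that $\delta^2/\gamma\to0$. Then
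\begin{equation}\label{eq:size}
\sup_{x\in\mathcal R}\big\|(C\hat V_*C^T)^{-1/2}(x-C\hb_*)\big\|\le h_r(\alpha-\gamma)^{1/2}+O_P\{\delta\log(1/\gamma)\},
\end{equation}
and $\hat V_*\preceq\{1+\kappa+o_P(1)\}V(W_j)$ for every $j$.
\end{theorem}

If $\gamma\to0$, the right side of \eqref{eq:size} tends to the usual Wald radius, the square root of the upper $\alpha$ quantile of $\chi^2_r$. Both parts also hold for the convex hull of $\mathcal R$, so a marginal set can be reported as an interval. For $J=1$ and $\kappa=0$, we have $\hb_*=\hb$ and $\hat V_*=\hat V$. The interval for $\beta_i$ then always has coverage at least $1-\alpha$, and under the conditions of (b) with $\gamma\to0$ it lies within
\[
\hb_i\pm\{z_{1-\alpha/2}+o_P(1)\}V_{ii}^{1/2}.
\]
For $J>1$, the comparison holds in the matrix order. One procedure therefore competes with the best weight for each scaling factor separately, even when these weights differ.

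All statistics depend on the data through quadratic forms in $(-b^T,1)^T$ and related matrices of order $p+1$ that can be computed once. After that, the cost of checking a value of $b$ does not depend on $N$ or $m$.

\section{Covariance Structures and Nonlinear Weights}\label{sec:examples}

Let $\ell_1\ge\dots\ge\ell_N$ be the eigenvalues of $\Sigma$. For $\lambda>0$, define an effective dimension and a signal strength by
\[
d=\sum_i\frac{\ell_i^2}{(\ell_i+\lambda)^2},\qquad
\nu=\ell_{\min}\big\{D^{-1/2}X^T(\Sigma+\lambda I)^{-1}XD^{-1/2}\big\},
\]
where $\ell_{\min}$ denotes the smallest eigenvalue.

\begin{proposition}\label{prop:suff}
Let $\Lambda=\lambda I$ and let Assumption~\ref{as:1} hold. Suppose that either $\ell_1=O(\lambda)$ or $\sum_{i>m/4}\ell_i=O(m\lambda)$. If
\[
\delta=m^{-1/2}+d^{-1/2}+\sqrt d/\nu\longrightarrow0,
\]
then Assumptions \ref{as:2}--\ref{as:3} hold with this $\delta$.
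\end{proposition}

The proposition covers the following cases.
\begin{itemize}
\item \emph{Bounded spectrum.} Suppose that the eigenvalues of $\Sigma$ and of $X^TX/N$ stay away from zero and infinity, and that $\lambda$ is fixed. Then $\delta\asymp m^{-1/2}+N^{-1/2}$, with no relation between $N$ and $m$. This includes the setting of \citet{LL25}. One may take $\gamma=\min(\alpha/2,\ m^{-1/2}+N^{-1/2})$.
\item \emph{Strong factors.} If $N=O(m)$ and $\lambda$ is fixed, up to $m/4$ eigenvalues may be arbitrarily large while the rest stay away from zero and infinity. Then $d\asymp N$, and it suffices that $N\to\infty$ and $\nu/\sqrt N\to\infty$.
\item \emph{Arbitrarily fine resolution.} Let $\ell_i\asymp i^{-\vartheta}$ with $\vartheta>1$, let $N\ge m$ be arbitrary, and let $m^{-\vartheta}\le\lambda\to0$. Then $d\asymp\lambda^{-1/\vartheta}$, and it suffices that $\nu/\sqrt d\to\infty$.
\end{itemize}

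In the first case, combining linear shrinkage weights also matches nonlinear ones.

\begin{proposition}\label{prop:nonlinear}
Let $p$ and $\beta$ be fixed, let $N,m\to\infty$, and let the eigenvalues of $\Sigma$ and $X^TX/N$ stay away from zero and infinity. Suppose that $\mP(\|S\|\le\bar x)\to1$ for a constant $\bar x$. Let $\mathfrak F$ be a relatively compact subset of $C[0,\bar x]$ whose members are bounded below by a common positive constant. Take $\Lambda_j=\lambda_jI$, where $\lambda_1,\lambda_2,\dots$ are fixed distinct positive numbers with an accumulation point in $(0,\infty)$. For every $\iota>0$, there are $J_0$ and $\kappa_0>0$ such that, for all fixed $J\ge J_0$ and $0<\kappa\le\kappa_0$,
\[
\mP\big\{\hat V_*\preceq(1+\iota)V(f(S))\ \text{ for all } f\in\mathfrak F\big\}\longrightarrow1 .
\]
\end{proposition}

A constant $\bar x$ exists whenever $N/m$ is bounded. The class $\mathfrak F$ may contain $(x+\lambda)^{-1}$ for all $\lambda$ in a compact subinterval of $(0,\infty)$, together with the reciprocals of all admissible polynomials of a fixed degree in \citet{LL26a}. Up to the factor $1+\iota$, the set $\mathcal R$ is thus asymptotically contained in a translate of the Wald set for the best weight in either family.

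\section{Discussion}\label{sec:disc}

Under the standard fingerprinting model, coverage need not depend on an asymptotic regime. Assumptions on the dimension, the spectrum and the signal are needed only to show that the confidence sets are small. Some such assumption is unavoidable, because uniformly valid sets in errors-in-variables models cannot have finite expected diameter \citep{GH87}.

The results have limits. Exactness relies on Gaussian errors whose covariances agree up to known factors. Unknown inflation factors, as in \citet{LL26a,LL26b}, can be tested jointly with $\beta$, since Theorem~\ref{thm:exact} applies at their true values. We have not proved a size bound for that extension. Proposition~\ref{prop:nonlinear} is a comparison with weighted TLS, and does not assert optimality among all estimators. Finally, this paper contains no numerical study, and good choices of $\gamma$, $\kappa$ and the grid for small $m$ remain to be examined.

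\section*{Supplementary Materials}
\appendix
\numberwithin{equation}{section}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proofs of the Main Results}

Multiply all data by $\Sigma^{-1/2}$, and replace $W$ by $\Sigma^{1/2}W\Sigma^{1/2}$ and $\Lambda$ by $\Sigma^{-1/2}\Lambda\Sigma^{-1/2}$. Then replace $\tilde X$, $X$, $b$ and $C$ by $\tilde XD^{-1/2}$, $XD^{-1/2}$, $D^{1/2}b$ and $CD^{-1/2}$. The assumptions and the three theorems are unchanged, apart from an orthogonal factor in $V^{-1/2}$ that depends only on $W$. Until Section~\ref{sec:props}, we therefore take $\Sigma=I_N$ and $D=I_p$. We abbreviate $s=s_\beta$, $e=e_\beta$, $E=E_\beta$, $\hat q=q_{\hb}$ and $u=b-\beta$.

We write $x\lesssim y$ if $x\le O_P(1)y$ outside an event of vanishing probability. In bounds involving $b$, neither the $O_P(1)$ factor nor the event depends on $b$.

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:gauss}
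Let $\xi,\xi'$ be standard normal vectors and $M$ a matrix, all independent. Then $\|M\|_F\lesssim\|M\xi\|\lesssim\|M\|_F$. If $M$ is square, then $|\xi^TM\xi-\tr M|+|\xi^TM\xi'|\lesssim\|M\|_F$.
\end{lemma}
\begin{proof}
The upper bounds follow from second moments given $M$. For the lower bound, write $\|M\xi\|^2/\|M\|_F^2$ as $\sum_i\pi_i\xi_i^2$ in law, with $\pi_i\ge0$ and $\sum_i\pi_i=1$. Markov's inequality for $\exp\{-\sum_i\pi_i\xi_i^2/(2x)\}$ gives
\[
\mP\Big(\sum_i\pi_i\xi_i^2\le x\Big)\le\exp(1/2)\prod_i(1+\pi_i/x)^{-1/2}\le2\sqrt x. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:alg}
For a linear shrinkage weight, put $\phi_b=(1+q_b/m)^{-1}$, $y_b=Z^TWe_b/m$ and $R^\circ=I_m-Z^TWZ/m$. Then
\begin{gather}
W_b^+=W-\frac{We_be_b^TW}{m+q_b},\qquad W_b^+e_b=\phi_bWe_b,\label{eq:SM}\\
R_b=\begin{pmatrix}\phi_b&-\phi_by_b^T\\-\phi_by_b&R^\circ+\phi_by_by_b^T\end{pmatrix},\qquad
L_b=\tr R^\circ-m\phi_b+\phi_b\|y_b\|^2.\label{eq:block}
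\end{gather}
Moreover, $\rho_b$ is a function of $S_b$.
\end{lemma}
\begin{proof}
Equation \eqref{eq:SM} is the Sherman--Morrison formula. The Woodbury identity gives $R_b=I-E_b^TW_b^+E_b/m$. Substituting \eqref{eq:SM} yields \eqref{eq:block}, and taking traces yields $\tr R_b=m+1-\tr(W_b^+S_b)$.
\end{proof}

\begin{lemma}\label{lem:rot}
The matrix $E$ has independent standard normal entries, and $U_\beta=X+G_0D_\beta^{1/2}$ for a standard normal matrix $G_0$ independent of $E$. Let $U$ be independent of $E$, and let $O$ be a Haar orthogonal matrix of order $m+1$ independent of both. Then $(U,EO)$ has the law of $(U,E)$, and replacing $E$ by $EO$ leaves $S_\beta$ unchanged.
\end{lemma}
\begin{proof}
We have $e=(\epsilon-\eta\beta)/s$ and $U_\beta-X=\eta+e\beta^T/s$. The rows of $(U_\beta-X,e)$ are independent and centered normal. Within a row, $e$ has variance one, its covariance with $U_\beta$ is $-\beta/s+\beta/s=0$, and $U_\beta$ has covariance $I-\beta\beta^T/s^2=D_\beta$. The rest is orthogonal invariance of the normal law.
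\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact} and Theorem~\ref{thm:sets}(a)}

The statistic $T_\beta(H)$ is the supremum of $mv_1^2/\sum_{i>1}v_i^2$ over $v$ in the column space of $E^TH$. Replace $E$ by $EO$ as in Lemma~\ref{lem:rot}. This leaves $H$ unchanged. Given $(U_\beta,E)$, the column space becomes uniformly distributed among subspaces of $\mathbb R^{m+1}$ of dimension $r'=\operatorname{rank}(H^TS_\beta H)$. If $r'=r$, it has the law of the column space of an $(m+1)\times r$ standard normal matrix, for which the supremum is Hotelling's statistic. If $r'<r$, it has the law of the span of the first $r'$ columns of that matrix, and the supremum is no larger. This proves Theorem~\ref{thm:exact}(a).

By \eqref{eq:SM}, $W_b^+U_b=W\bar U_b$ and $U_b^TW_b^+e_b=\phi_bg_b$. These give \eqref{eq:closed} and $T(\hb)=0$. Now let $U$ be any $N\times r$ matrix of rank $r\le m$ that is independent of $E$. Then $E^TW_\beta^+U=R_\beta E^T\Lambda^{-1}U$ has rank $r$ almost surely. The preceding argument, with $U$ in place of $U_\beta$, gives
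\begin{equation}\label{eq:pivotU}
T_\beta(W_\beta^+U)\sim T^2_{r,m}.
\end{equation}
Since $U_\beta$ has rank $p$ almost surely, Theorem~\ref{thm:exact}(b) follows.

Next put $\bar R=R_\beta-\rho_\beta I$, which has trace zero. The rotation turns $\bar R$ into $O^T\bar RO$. It fixes $F_\beta$ and turns $L_\beta$ into $-(m+1)o^T\bar Ro$, where the first column $o$ of $O$ is uniform on the sphere. The fourth moments of $o$ give
\[
\mE\{(o^T\bar Ro)^2\mid\bar R\}=\frac{2F_\beta^2}{(m+1)(m+3)}.
\]
Hence
\begin{equation}\label{eq:cheb}
\mP(|L_\beta|>cF_\beta)\le2/c^2\qquad\text{for all }c>0.
\end{equation}
Each of the $2J$ conditions defining $\mathcal S$ thus fails at $\beta$ with probability at most $\gamma/(2J)$. By Lemma~\ref{lem:alg}, $\bH_\beta\mathcal P(M_\beta)^TC^T$ is a function of $(U_\beta,S_\beta)$. By Theorem~\ref{thm:exact}(a), the remaining condition fails with probability at most $\alpha-\gamma$. A union bound proves Theorem~\ref{thm:sets}(a). \qed

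\subsection{Preliminary Results and Proof of Theorem~\ref{thm:normal}(a)}

Here $W$ is any weight independent of $(Y,\tilde X)$ that satisfies Assumptions \ref{as:1}--\ref{as:2}. Put $\Phi=A^{-1}\Gamma^{1/2}$ and $\sigma=\ell_{\min}(\Gamma)^{1/2}$, so that $V=s^2\Phi\Phi^T$. We have $\omega\le\sqrt K$ and $Ks^{-2}I\preceq\Gamma\preceq\omega A+KI$. The assumptions give
\begin{equation}\label{eq:basic}
\begin{gathered}
\sqrt K\lesssim\sigma,\qquad \omega\lesssim\delta\sigma,\qquad \|\Phi\|\lesssim\delta,\qquad \|A^{-1}\|\lesssim\delta/\sigma,\\
\|\Gamma^{1/2}\Phi\|=\|A^{-1/2}\Gamma A^{-1/2}\|\le\omega+K\|A^{-1}\|\lesssim\omega+\delta\sqrt K\lesssim\delta\sigma .
\end{gathered}
\end{equation}
Writing $M^T\Phi=(\Gamma^{-1/2}M)^T\Gamma^{1/2}\Phi$, we obtain, for every $p\times p$ matrix $M$,
\begin{equation}\label{eq:pert}
\|\Gamma^{-1/2}M\Phi\|+\|\Gamma^{-1/2}M^T\Phi\|\lesssim\delta\|\Gamma^{-1/2}M\| .
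\end{equation}

\emph{The objective function.} Let $G=(\eta,\epsilon)$. By Lemma~\ref{lem:gauss},
\begin{equation}\label{eq:noise}
\|\Gamma^{-1/2}X^TWG\|\lesssim1,\qquad \|A^{-1/2}X^TWG\|\lesssim\sqrt\omega,\qquad \|G^TWG-\tau I\|\lesssim\sqrt K .
\end{equation}
We have $e_b=Gv_b-Xu/s_b$, where $v_b=(-b^T,1)^T/s_b$ is a unit vector. With $a_b=u^TAu/s_b^2$, it follows that $|q_b-\tau-a_b|\lesssim\sqrt K+\sqrt{\omega a_b}$ for all $b$. Therefore
\begin{equation}\label{eq:q}
q_b\ge\tau+a_b/2-O_P(\sqrt K),\qquad |q_\beta-\tau|+|\hat q-\tau|\lesssim\sqrt K .
\end{equation}
Now $\hat A-A=X^TW\eta+\eta^TWX+(\eta^TW\eta-\hat qI)$. By \eqref{eq:pert}--\eqref{eq:q}, $\Gamma^{-1/2}\hat A\Phi=I+O_P(\delta)$, and so
\begin{equation}\label{eq:Ahat}
\hat A^{-1}\Gamma^{1/2}=\Phi\{I+O_P(\delta)\}.
\end{equation}

\emph{The score.} Since $N>p$, the matrix $(\tilde X,Y)^TW(\tilde X,Y)$ has a density. Almost surely its smallest eigenvalue is simple and the eigenvector has a nonzero last coordinate, so $\hb$ exists and is unique. The function $s_b^2(q_b-\hat q)$ is a nonnegative quadratic in $b$ with Hessian $2\hat A$, and it vanishes at $\hb$. This gives the first identity below, and differentiation gives the second:
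\[
s_b^2(q_b-\hat q)=(\hb-b)^T\hat A(\hb-b),\qquad s_bg_b=\hat A(\hb-b)+(q_b-\hat q)b .
\]
Put $z_b=\Gamma^{-1/2}\hat A(\hb-b)$. By \eqref{eq:basic} and \eqref{eq:Ahat}, for all $b$,
\begin{equation}\label{eq:score}
\begin{gathered}
\hb-b=\Phi\{I+O_P(\delta)\}z_b,\qquad q_b-\hat q\lesssim(\omega+\delta\sqrt K)\|z_b\|^2\lesssim\delta\sigma\|z_b\|^2,\\
\|s_b\Gamma^{-1/2}g_b-z_b\|\le\|b\|(q_b-\hat q)/\sigma .
\end{gathered}
\end{equation}

\emph{The score covariance.} Consider two such weights $W_j,W_k$, possibly equal, that are jointly independent of $(Y,\tilde X)$. Let $\Gamma_{jk}=X^TW_jW_kX+\tr(W_jW_k)D_\beta$. Expand $U_\beta=X+G_0D_\beta^{1/2}$ and apply Lemma~\ref{lem:gauss} to the two linear terms and the quadratic term. Since $\|W_jX\Gamma_j^{-1/2}\|\le1$ and $\|W_jW_k\|_F\le\omega_j\sqrt{K_k}$,
\begin{equation}\label{eq:cross}
\big\|\Gamma_j^{-1/2}(U_\beta^TW_jW_kU_\beta-\Gamma_{jk})\Gamma_k^{-1/2}\big\|
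\lesssim\frac{\omega_k}{\sigma_k}+\frac{\omega_j}{\sigma_j}+\frac{\omega_j\sqrt{K_k}}{\sigma_j\sigma_k}\lesssim\delta .
\end{equation}

Given $(W,U_\beta)$, the vector $\Gamma^{-1/2}g_\beta$ is centered normal, with covariance $I+O_P(\delta)$ by \eqref{eq:cross}. Standardizing it gives $\Gamma^{-1/2}g_\beta=\zeta_0+O_P(\delta)$, where $\zeta_0\sim\calN(0,I_p)$ is independent of $W$. By \eqref{eq:q} and the last bound in \eqref{eq:score}, $\|z_\beta\|\lesssim1$. The other two bounds in \eqref{eq:score} now give
\[
\hb-\beta=s\Phi\{\zeta_0+O_P(\delta)\}.
\]
The matrix $sV^{-1/2}\Phi$ is orthogonal and depends only on $W$. Taking $\zeta=sV^{-1/2}\Phi\zeta_0$ proves Theorem~\ref{thm:normal}(a). \qed

\subsection{Variance Estimation from the Pivot}

From now on, the weights are linear shrinkage weights satisfying Assumptions \ref{as:1}--\ref{as:3}. Put $\theta=1+\tau/m$ and $B=\theta Z^TW/\sqrt m$. Assumption~\ref{as:3}, the inequality $K\le\omega\tau$ and \eqref{eq:q} give
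\begin{equation}\label{eq:theta}
m^{-1/2}\lesssim\delta,\qquad \omega\lesssim\delta^2m\theta,\qquad \sqrt K\lesssim\delta m\theta,\qquad \theta\phi_\beta=1+O_P(\delta).
\end{equation}
By \eqref{eq:SM}, for every matrix $U$ with $N$ rows,
\begin{equation}\label{eq:BU}
\frac{\theta}{\sqrt m}Z^TW_b^+U=BU-\frac{Be_b\,e_b^TWU}{m+q_b}.
\end{equation}

\begin{lemma}\label{lem:var}
(i) $\|B\|_F\lesssim\sqrt K$.

(ii) Let $U$ be an $N\times p$ matrix of rank $p$, independent of $E$, and put $\Upsilon_{jk}=U^TW_jW_kU$. Then, for $j,k\le J$,
\[
\Upsilon_{jj}^{-1/2}(U^TB_j^TB_kU-\Upsilon_{jk})\Upsilon_{kk}^{-1/2}=o_P(1).
\]
\end{lemma}
\begin{proof}
(i) Let $\xi\sim\calN(0,I_N)$ be independent of the data. By \eqref{eq:pivotU} and \eqref{eq:BU},
\[
\frac{(\theta\phi_\beta)^2(e^TW\xi)^2}{\|B\xi-Be\,e^TW\xi/(m+q_\beta)\|^2}\sim T^2_{1,m},
\]
so the reciprocal of this ratio is $O_P(1)$. Lemma~\ref{lem:gauss} gives $|e^TW\xi|\lesssim\sqrt K$ and $\|Be\|\lesssim\|B\|_F$. Together with \eqref{eq:theta}, this yields $\|B\|_F\lesssim\|B\xi\|\lesssim\sqrt K+\delta\|B\|_F$. The last term can be absorbed because $\delta\to0$.

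(ii) We compute the law of one vector under two different conditionings. First fix one weight. Put $g=U^TWe$ and $M=BU-Be\,g^T/(m+q_\beta)$. By \eqref{eq:pivotU}, $|g^Tw|\lesssim\|Mw\|$ uniformly in $w\in\mathbb R^p$. By (i) and \eqref{eq:theta}, $\|(BU-M)w\|\lesssim\delta\|Mw\|$. Both bounds therefore hold with $\|BUw\|$ in place of $\|Mw\|$.

The matrix $Z^TWU=(I+Z^T\Lambda^{-1}Z/m)^{-1}Z^T\Lambda^{-1}U$ has rank $p$ almost surely. Write $BU=Q\Pi$, where $Q$ has orthonormal columns and $\Pi$ is upper triangular with positive diagonal. Then $x=(\Pi^T)^{-1}g$ is $O_P(1)$, and
\[
\frac{\theta}{\sqrt m}E^TW_\beta^+U\,\Pi^{-1}=\begin{pmatrix}\theta\phi_\beta\,x^T/\sqrt m\\ Q+O_P(\delta)\end{pmatrix}.
\]
The Gram matrix of the right side is $I+O_P(\delta)$. Hence the Gram--Schmidt orthonormalization $Q^+$ of $E^TW_\beta^+U$ equals the right side multiplied by an upper triangular matrix $I+O_P(\delta)$. In particular, if $x^+$ is $\sqrt m$ times the transposed first row of $Q^+$, then $x^+=x+O_P(\delta)$.

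Do this for each weight, and stack the vectors into $\bm x$ and $\bm x^+$. Let $\Omega$, $\hat\Omega$ and $\Omega^+$ have blocks $(\Pi_j^T)^{-1}\Upsilon_{jk}\Pi_k^{-1}$, $Q_j^TQ_k$ and $(Q_j^+)^TQ_k^+$, respectively. The first two are functions of $(U,Z)$, and the third is a function of $(U,S_\beta)$. Also $\|\hat\Omega\|\le J$, $\|\Omega^+\|\le J$ and $\hat\Omega-\Omega^+=o_P(1)$.

Fix $w\in\mathbb R^{Jp}$. Let $\varphi=\exp(-w^T\Omega w/2)$, and define $\hat\varphi$ and $\varphi^+$ in the same way. Given $(U,Z)$, we have $\bm x\sim\calN(0,\Omega)$. The rotation in Lemma~\ref{lem:rot} turns each $Q_j^+$ into $O^TQ_j^+$. So, given $(U,S_\beta)$, the variable $w^T\bm x^+$ has the law of $(w^T\Omega^+w)^{1/2}\sqrt m\,O_{11}$. Since $\sqrt m\,O_{11}$ converges in law to $\calN(0,1)$,
\[
\mE\{\exp(\mathrm iw^T\bm x)\mid U,Z\}=\varphi,\qquad
\mE\{\exp(\mathrm iw^T\bm x^+)\mid U,S_\beta\}=\varphi^++o(1),
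\]
with a uniform $o(1)$ term. Apply these identities at $\sqrt2w$ and at $w$, and use bounded convergence:
\begin{align*}
\mE\varphi^2&=\mE\exp(\mathrm i\sqrt2w^T\bm x^+)+o(1)=\mE\hat\varphi^2+o(1),\\
\mE\varphi\hat\varphi&=\mE\{\hat\varphi\exp(\mathrm iw^T\bm x)\}
=\mE\{\varphi^+\exp(\mathrm iw^T\bm x^+)\}+o(1)=\mE\hat\varphi^2+o(1).
\end{align*}
Thus $\mE(\varphi-\hat\varphi)^2\to0$. As $\hat\varphi\ge\exp(-J\|w\|^2/2)$, we get $w^T(\Omega-\hat\Omega)w=o_P(1)$. Polarization gives $\Omega-\hat\Omega=o_P(1)$. The diagonal blocks show that $\|\Pi_j\Upsilon_{jj}^{-1/2}\|\to1$ in probability. The $(j,k)$ block then gives the claim.
\end{proof}

Put $\Psi=BU_\beta\Gamma^{-1/2}$. Lemma~\ref{lem:var}(ii) with $U=U_\beta$, together with \eqref{eq:cross}, gives
\begin{equation}\label{eq:Psi}
\Psi_j^T\Psi_k=\Gamma_j^{-1/2}\Gamma_{jk}\Gamma_k^{-1/2}+o_P(1),\qquad\text{and in particular}\quad\Psi^T\Psi=I+o_P(1).
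\end{equation}
With $U=X$ it gives $\|BXu\|\lesssim\|WXu\|$, while part (i) gives $\|BG\|\lesssim\sqrt K$. Recall that $e_b=Gv_b-Xu/s_b$, and note that
\[
U_b-U_\beta=G(v_bb^T/s_b-v_\beta\beta^T/s)-Xub^T/s_b^2 .
\]
The map $b\mapsto v_bb^T/s_b$ is Lipschitz. Hence, for all $b$,
\begin{equation}\label{eq:Be}
\theta\sqrt m\,\|y_b\|=\|Be_b\|\lesssim\sqrt K+\frac{\|WXu\|}{s_b},\qquad
\|B(U_b-U_\beta)\|\lesssim\sqrt K\|u\|+\|WXu\| .
\end{equation}
We will bound $\|WXu\|^2$ either by $\omega s_b^2a_b$ or by $\|\Gamma^{1/2}u\|^2$.

\subsection{Localization and Expansion}

\begin{lemma}\label{lem:F}
$|L_\beta|\lesssim F_\beta\lesssim\sqrt K/\theta^2$.
\end{lemma}
\begin{proof}
The first bound is \eqref{eq:cheb}. By \eqref{eq:block}, the first column of $\bar R$ has squared norm $L_\beta^2/(m+1)^2+\phi_\beta^2\|y_\beta\|^2$. Jointly with $F_\beta$, this has the law of $\|\bar Ro\|^2$. Write $o$ as a normalized Gaussian vector and apply Lemma~\ref{lem:gauss} to get
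\[
F_\beta^2/m\lesssim F_\beta^2/m^2+\phi_\beta^2\|y_\beta\|^2 .
\]
Since $m\to\infty$, it follows that $F_\beta\lesssim\sqrt m\,\phi_\beta\|y_\beta\|$. Now use \eqref{eq:theta} and \eqref{eq:Be}.
\end{proof}

\begin{lemma}\label{lem:loc}
Let $c,t\ge1$ be nonrandom, with $c\delta\to0$ and $t\delta\to0$. Then $\|z_b\|\lesssim t$ uniformly over all $b$ such that $L_b\le cF_b$ and $T(b)\le t^2$.
\end{lemma}
\begin{proof}
We first show that $L_b\le cF_b$ implies $\chi:=q_b-q_\beta\lesssim c\sqrt K$. We may assume $\chi>0$, so that $\phi_b\le\phi_\beta$. Put
\[
\mu_0=\sqrt K/\theta^2,\qquad \Delta=m(\phi_\beta-\phi_b)=\phi_\beta\phi_b\chi .
\]
By \eqref{eq:q}, $a_b\lesssim\sqrt K+\chi$. Hence \eqref{eq:Be} gives $m\theta^2\|y_b\|^2\lesssim K+\omega\chi\le(\sqrt K+\chi)^2$. By \eqref{eq:theta},
\[
\phi_b\|y_b\|^2\lesssim\mu_0\frac{\sqrt K}{m\theta}+\Delta\frac{\omega}{m\theta}\lesssim\delta(\mu_0+\Delta),\qquad
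\phi_b\|y_b\|\lesssim\frac{\mu_0+\Delta}{\sqrt m}\lesssim\delta(\mu_0+\Delta).
\]
The same bounds hold at $\beta$ with $\Delta=0$. By \eqref{eq:block} and Lemma~\ref{lem:F},
\[
F_b\le F_\beta+\|R_b-R_\beta\|_F\lesssim\mu_0+\delta\Delta,\qquad
L_b\ge L_\beta+\Delta-\phi_\beta\|y_\beta\|^2\ge\Delta-O_P(\mu_0).
\]
So $\Delta\lesssim c\mu_0+c\delta\Delta$, and hence $\Delta\lesssim c\mu_0$. Equivalently,
\[
\frac{\chi}{m+q_\beta+\chi}\lesssim\frac{c\sqrt K}{m\theta}.
\]
The right side is $O_P(c\delta)=o_P(1)$, and $m+q_\beta\lesssim m\theta$. Thus $\chi\lesssim c\sqrt K$.

By \eqref{eq:q} and \eqref{eq:theta}, we now have $q_b-\hat q\lesssim c\sqrt K$, $a_b\lesssim c\sqrt K$ and $\theta\phi_b=1+o_P(1)$. Also $\|u\|^2/s_b^2\le\|A^{-1}\|a_b\lesssim c\delta$. Since $s_b\le s+\|u\|$, this forces $\|u\|=o_P(1)$. Consequently,
\[
\|WXu\|^2\lesssim c\,\omega\sqrt K\lesssim c\delta\min\{\sigma^2,(\delta m\theta)^2\}.
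\]
By \eqref{eq:Psi} and \eqref{eq:Be}, $\|BU_b\Gamma^{-1/2}\|\lesssim1$ and $\|Be_b\|\lesssim\delta m\theta$.

Let $x=\|\Gamma^{-1/2}g_b\|$. Take $w=\Gamma^{-1}g_b$ in the supremum defining $T(b)$. By \eqref{eq:BU}, the condition $T(b)\le t^2$ gives $x^2\lesssim t(x+\delta x^2)$, so $x\lesssim t$. Finally, \eqref{eq:score} gives
\[
\|z_b\|\lesssim x+\min(c,\delta\|z_b\|^2)\le x+\sqrt{c\delta}\,\|z_b\|.
\]
The last term can be absorbed, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $t\ge1$ be nonrandom, with $t^2\delta\to0$. Uniformly over any set of $b$ on which $\|z_b\|\lesssim t$,
\[
H_b^Te_b=\hb-b+\Phi\,O_P(t^2\delta),\qquad Z^TH_b/\sqrt m=s\{\Psi+O_P(t\delta)\}\Phi^T .
\]
Moreover, $Z^T\hat H/\sqrt m=s\{\Psi+O_P(\delta)\}\Phi^T$.
\end{lemma}
\begin{proof}
Put $\mu=\sqrt K+t^2\omega$. By \eqref{eq:basic} and \eqref{eq:theta}, $\mu\lesssim\sigma$ and $\mu\lesssim\delta m\theta$. By \eqref{eq:score} and $\|z_\beta\|\lesssim1$, we have $u=\Phi\,O_P(t)$. Using \eqref{eq:basic}, \eqref{eq:q} and \eqref{eq:score}, we obtain
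\[
\|u\|\lesssim t\delta,\quad \|WXu\|\lesssim\min(\mu,t\delta\sigma),\quad |q_b-\tau|\lesssim\mu,\quad s_b\Gamma^{-1/2}g_b=z_b+O_P(t^2\delta).
\]
In particular, $s_b=s+O_P(t\delta)$. Together with \eqref{eq:Be}, these bounds give
\begin{equation}\label{eq:local}
\|Be_b\|\lesssim\mu,\qquad BU_b\Gamma^{-1/2}=\Psi+O_P(t\delta),\qquad |\phi_b-\theta^{-1}|\lesssim\frac{\mu}{m\theta^2}.
\end{equation}
By \eqref{eq:block} and Lemma~\ref{lem:F},
\[
|L_b|\le|L_\beta|+m|\phi_b-\phi_\beta|+\phi_b\|y_b\|^2+\phi_\beta\|y_\beta\|^2
\lesssim\frac{\mu}{\theta^2}+\frac{\mu^2}{m\theta^3}\lesssim\frac{\mu}{\theta^2}.
\]
Since $\rho_b=\phi_b+L_b/(m+1)$, we also have $|\rho_b-\theta^{-1}|\lesssim\mu/(m\theta^2)$. Therefore $\theta\phi_b$ and $\theta\rho_b$ are both $1+O_P(\delta)$, and $\tau_b:=m(\rho_b^{-1}-1)$ satisfies $|\tau_b-\tau|\lesssim\mu$.

Substitute $\tilde X=U_b-e_bb^T/s_b$ into $\hat A$, and use \eqref{eq:SM} and $D_b=I-bb^T/s_b^2$. This gives the identity
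\[
A_b^+-\hat A=(\hat q-q_b)I+(q_b-\tau_b)D_b+\frac{g_bb^T+bg_b^T}{s_b}-\frac{g_bg_b^T}{m+q_b}.
\]
Multiply by $\Gamma^{-1/2}$ on the left and by $\Phi$ on the right. By \eqref{eq:pert}, the first three terms become $O_P(t\delta)$. The norm of the last is $\lesssim t^2\|\Gamma^{1/2}\Phi\|/(m\theta)\lesssim t^2\delta^2$. With \eqref{eq:Ahat}, it follows that $A_b^+$ is invertible and
\[
(A_b^+)^{-1}\Gamma^{1/2}=\Phi\{I+O_P(t\delta)\}.
\]
The first two claims follow on inserting these bounds into
\[
H_b^Te_b=\frac{\phi_b}{\rho_b}(A_b^+)^{-1}s_bg_b,\qquad
\frac{Z^TH_b}{\sqrt m}=\frac{s_b}{\theta\rho_b}\Big(BU_b-\frac{Be_bg_b^T}{m+q_b}\Big)(A_b^+)^{-1}.
\]
For the last claim, $Z^T\hat H/\sqrt m=s_{\hb}(\theta\phi_{\hb})^{-1}BU_{\hb}\hat A^{-1}$. Apply \eqref{eq:Ahat} and \eqref{eq:local} with $b=\hb$ and $t=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:normal}(b) and Theorem~\ref{thm:sets}(b)}

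By Lemma~\ref{lem:exp}, $\hat V=s^2\Phi\{\Psi^T\Psi+O_P(\delta)\}\Phi^T$. As $V=s^2\Phi\Phi^T$, consistency follows from \eqref{eq:Psi}. When $A_\beta^+$ is invertible, $T(\beta)=T_\beta(H_\beta)$. Apply Lemma~\ref{lem:exp} with $b=\beta$ and $t=1$, and use \eqref{eq:score}. Both $T(\beta)$ and the Wald statistic then equal $s^{-2}z_\beta^T(\Psi^T\Psi)^{-1}z_\beta+O_P(\delta)$. This proves Theorem~\ref{thm:normal}(b).

For Theorem~\ref{thm:sets}(b), take $c=2\sqrt{J/\gamma}$ and $t^2=\max\{1,h_p(\gamma/(2J))\}$. Hotelling's law is that of $m\chi_p^2/\chi^2_{m-p+1}$ with independent chi-squared variables. Its tail at $x$ is therefore at most $\mP(\chi_p^2>x/2)+\mP(\chi^2_{m-p+1}<m/2)$. The last term is exponentially small in $m$, whereas $m\gamma\to\infty$. Hence $t^2=O\{\log(1/\gamma)\}$, and both $c\delta$ and $t^2\delta$ tend to zero. By Lemma~\ref{lem:loc}, Lemma~\ref{lem:exp} applies to every weight, uniformly over $b\in\mathcal S$.

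Let $\bm\Phi=s\diag(\Phi_1,\dots,\Phi_J)$ and $\bm\Psi=(\Psi_1,\dots,\Psi_J)$, and let $\bm d_b$ stack the vectors $\hb^{(j)}-b$. Then
\[
\bm d_b=\bm\Phi\,O_P(t),\qquad \bH_b^Te_b=\bm d_b+\bm\Phi\,O_P(t^2\delta).
\]
The term $e_be_b^T/m$ in $S_b$ contributes $\bm\Phi\,O_P(t^2/m)\bm\Phi^T$ to $M_b$, and $t^2/m=O(t\delta)$. Therefore
\begin{equation}\label{eq:M}
M_b=\bm\Phi\{[\bm\Psi^T\bm\Psi]_\kappa+O_P(t\delta)\}\bm\Phi^T,\qquad
\hat M=\bm\Phi\{[\bm\Psi^T\bm\Psi]_\kappa+O_P(\delta)\}\bm\Phi^T .
\end{equation}
By \eqref{eq:Psi}, the smallest eigenvalue of $[\bm\Psi^T\bm\Psi]_\kappa$ is at least $\kappa-o_P(1)$, and at least $1-o_P(1)$ if $J=1$. So $\|\hat M^{-1/2}\bm\Phi\|\lesssim1$, and $\Theta:=\hat M^{1/2}M_b^{-1}\hat M^{1/2}=I+O_P(t\delta)$.

The matrix $Q=\hat M^{-1/2}\one\hat V_*^{1/2}$ has orthonormal columns, and
\begin{align*}
\hat V_*^{-1/2}\mathcal V(M_b)\hat V_*^{-1/2}&=(Q^T\Theta Q)^{-1}=I+O_P(t\delta),\\
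\hat V_*^{-1/2}\mathcal P(M_b)\hat M^{1/2}&=(Q^T\Theta Q)^{-1}Q^T\Theta=Q^T+O_P(t\delta).
\end{align*}
Since $Q^T\hat M^{-1/2}\bm d_b=\hat V_*^{-1/2}(\hb_*-b)$, it follows that
\[
\mathcal P(M_b)\bH_b^Te_b=\hb_*-b+\hat V_*^{1/2}O_P(t^2\delta).
\]
Also $\bH_b^TS\bH_b\preceq M_b$ and $\mathcal P(M_b)M_b\mathcal P(M_b)^T=\mathcal V(M_b)$. If $b\in\mathcal S$ passes the last test in the definition of $\mathcal R$, then for every $w\in\mathbb R^r$,
\[
|w^TC\mathcal P(M_b)\bH_b^Te_b|\le h_r(\alpha-\gamma)^{1/2}\{1+O_P(t\delta)\}\|\hat V_*^{1/2}C^Tw\| .
\]
The quantile is bounded because $\alpha-\gamma\ge\alpha/2$. The last two displays give
\[
|w^TC(\hb_*-b)|\le\{h_r(\alpha-\gamma)^{1/2}+O_P(t^2\delta)\}\|\hat V_*^{1/2}C^Tw\|
\]
uniformly in $w$ and $b$, which is \eqref{eq:size}.

Finally, the Gauss--Markov inequality states that
\begin{equation}\label{eq:GM}
\hat V_*\preceq P\hat MP^T\qquad\text{whenever } P\one=I_p .
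\end{equation}
Choosing $P$ to select block $j$ gives $\hat V_*\preceq(1+\kappa)\hat V_j$. Theorem~\ref{thm:normal}(b) completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:suff} and Proposition~\ref{prop:nonlinear}}\label{sec:props}

We return to a general $\Sigma$. For Proposition~\ref{prop:suff}, we may take $\Sigma=\diag(\ell_i)$ and $D=I$. We use two standard bounds for a $k\times m$ standard normal matrix $G_1$ and a fixed matrix $M$ \citep{Go85,DS01}. Each of the following holds with probability at least $1-\exp(-x^2/2)$:
\[
\ell_{\min}(G_1G_1^T)^{1/2}\ge\sqrt m-\sqrt k-x,\qquad \|MG_1\|\le\|M\|_F+\|M\|(\sqrt m+x).
\]
Below, $c_0$ is a constant that may change from line to line. We claim that, with probability at least $1-2\exp(-m/200)$,
\begin{equation}\label{eq:dom}
\Sigma+\lambda I\preceq c_0(S+\lambda I).
\end{equation}
This is immediate if $\ell_1=O(\lambda)$. Otherwise, split $w=w_1+w_2$, where $w_1$ holds the first $k=\min(N,\lfloor m/2\rfloor)$ coordinates. The eigenvalues beyond the $k$th have sum $O(m\lambda)$, and each is at most $(4/m)\sum_{i>m/4}\ell_i=O(\lambda)$. With $x=\sqrt m/10$, the two bounds give $w_1^T\Sigma w_1\le c_0w_1^TSw_1$ and $w_2^TSw_2\le c_0\lambda\|w_2\|^2$ for all $w$. Since $w_1^TSw_1\le2w^TSw+2w_2^TSw_2$ and $w_2^T\Sigma w_2\le c_0\lambda\|w_2\|^2$, the claim follows.

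On the event \eqref{eq:dom}, $\omega\le c_0$ and $K\le c_0d$. As $\omega/(m+\tau)\le1$ always, Assumption~\ref{as:3} follows.

Next let $M=(\Sigma+\lambda I)^{-1}X$. The positive definite $p\times p$ matrix $M^T(S+\lambda I)M$ has mean $X^TM$. By Markov's inequality for its normalized trace, it is $\preceq O_P(1)X^TM$. The matrix Cauchy--Schwarz inequality gives
\[
A\succeq X^TM\{M^T(S+\lambda I)M\}^{-1}M^TX ,
\]
so $\|A^{-1}\|\lesssim1/\nu$.

To bound $K$ from below, put $\pi_i=\ell_i^2/\{d(\ell_i+\lambda)^2\}$ and $x_i=(S_{ii}+\lambda)/(\ell_i+\lambda)$. Then $\sum_i\pi_i=1$ and $\mE x_i=1$. The inequality $W_{ii}\ge1/(S_{ii}+\lambda)$, followed by the inequalities of Jensen and Markov, gives
\[
K\ge\sum_i\ell_i^2W_{ii}^2\ge d\sum_i\pi_ix_i^{-2}\ge d\Big(\sum_i\pi_ix_i\Big)^{-2}\gtrsim d .
\]
Hence $\omega^2\tr\Gamma^{-1}\lesssim1/d$, and
\[
\tr V\lesssim\omega\|A^{-1}\|+K\|A^{-1}\|^2\lesssim1/\nu+d/\nu^2 .
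\]
Since $2/\nu\le1/d+d/\nu^2$, Assumption~\ref{as:2} holds. This proves Proposition~\ref{prop:suff}.

For Proposition~\ref{prop:nonlinear}, we use the original coordinates. The functions $(x+\lambda_j)^{-1}$ span a dense subspace of $C[0,\bar x]$. Indeed, if a finite signed measure annihilates them, the zeros of its Stieltjes transform accumulate outside $[0,\bar x]$. The transform then vanishes identically, and so does the measure.

Consider weights $W$ with spectrum in a fixed compact subinterval of $(0,\infty)$. On this set, $A/N$ and $\Gamma/N$ are uniformly Lipschitz in $W$ for the operator norm, and their eigenvalues stay away from zero and infinity. The same is therefore true of $NV(W)$. By density and relative compactness, there are $J_0$ and finitely many positive functions $f_\pi(x)=\sum_{j\le J_0}\pi_j(x+\lambda_j)^{-1}$, with real coefficients, having the following property. On the event $\|S\|\le\bar x$, every $f\in\mathfrak F$ satisfies
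\[
V(f_\pi(S))\preceq(1+\iota/2)V(f(S))
\]
for one of these $f_\pi$.

For such a $\pi$, put $A_\pi=\sum_j\pi_jA_j$. Let $P$ have blocks $\pi_jA_\pi^{-1}A_j$ for $j\le J_0$ and zero blocks otherwise. Then $P\one=I$, and $\|P\|$ is bounded independently of $J$ and $\kappa$. By Proposition~\ref{prop:suff}, each weight satisfies Assumptions \ref{as:1}--\ref{as:3}. So \eqref{eq:Psi} and \eqref{eq:M} give
\[
\hat M=\big[(s^2A_j^{-1}\Gamma_{jk}A_k^{-1})_{j,k}\big]_\kappa+o_P(1/N),\qquad
\Gamma_{jk}=X^TW_j\Sigma W_kX+\tr(W_j\Sigma W_k\Sigma)D_\beta .
\]
Since $\Gamma_{jk}$ is bilinear in the weights, \eqref{eq:GM} yields
\[
N\hat V_*\preceq NV(f_\pi(S))+\{c_0\kappa+o_P(1)\}I
\]
simultaneously for the finitely many $\pi$. The eigenvalues of $NV(f(S))$ are bounded below uniformly over $\mathfrak F$, so a sufficiently small $\kappa_0$ gives the result. \qed

\end{document}
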